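# A Conditional Dichotomy for the Universal Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the universal shortest path problem, the non-negative edge costs of a path are sorted and the $i$-th largest is multiplied by a weight $\lambda_i$. On acyclic digraphs the problem is known to be polynomial if the weights form a bounded number of constant blocks. We determine all polynomially solvable classes of weight vectors on acyclic and on general digraphs, assuming that 3-SAT needs circuits of exponential size for all large input lengths.

On acyclic digraphs, a class is polynomial exactly if the weights decrease at a bounded number of ranks and the product of the block lengths, each increased by one, is polynomially bounded. On general digraphs the weights must also be non-negative. On undirected graphs the same criterion holds for non-negative weights. For classes of signed weights defined by signs and monotonicity alone, we characterize when undirected graphs admit a randomized pseudo-polynomial algorithm. For $p+1\ge3$ blocks with fixed values, our algorithm takes time $\mathcal O(m^{p+1})$ on acyclic digraphs with $m$ edges, and the Strong Exponential Time Hypothesis excludes $\mathcal O(m^{p-\varepsilon})$.

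**Keywords:** Shortest path problem, universal objective function, resource constrained shortest path problem, complexity dichotomy.

## 1 Introduction

Many ways of evaluating a path depend only on the sorted list of its edge costs. Let $G=(V,E)$ be a directed or undirected graph with $n$ nodes, $m\ge n-1$ edges and integer costs $c(e)\ge0$. Let $\mathcal P_{st}\neq\emptyset$ be its set of elementary $(s,t)$-paths. A *weight vector* is a vector $\lambda\in\mathbb Z^l$, continued by $\lambda_i:=\lambda_l$ for $i>l$. The *universal shortest path problem (Univ-SPP)* of Turner and Hamacher [24] is

$$\min_{P\in\mathcal P_{st}} f_\lambda(P),\qquad f_\lambda(P):=\sum_{i=1}^{l(P)}\lambda_i\,c_{(i)}(P), \tag{1}$$

where $l(P)$ is the number of edges of $P$ and $c_{(i)}(P)$ is its $i$-th largest edge cost. We call $i$ a *rank*. For a class $\mathcal L$ of weight vectors, Univ-SPP($\mathcal L$) is problem (1) with a vector $\lambda\in\mathcal L$ listed in the input.

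Turner [23] gave polynomial algorithms for a series of such objectives. The most general of them handles a fixed number of constant blocks of weights on acyclic digraphs. We ask for the complete list of tractable classes. The answer depends on two quantities.

**Definition 1.** A *block* of $\lambda$ is a maximal interval of $\{1,\dots,l\}$ on which $\lambda$ is constant. A rank $i<l$ is a *descent* if $\lambda_i>\lambda_{i+1}$ and an *ascent* if $\lambda_i<\lambda_{i+1}$. Let $d(\lambda)$ be the number of descents and let

$$\Pi(\lambda):=\prod_{\text{blocks }B}(|B|+1). \tag{2}$$

A class $\mathcal L$ is *tame* if there is a constant $K$ with $d(\lambda)\le K$ and $\Pi(\lambda)\le\langle\lambda\rangle^K$ for all $\lambda\in\mathcal L$. Here $\langle\lambda\rangle\ge l+1$ is the encoding length of $\lambda$.

An arbitrary class need not be computable, and it may contain vectors of very few lengths. We therefore use the Exponential Time Hypothesis [16] in its non-uniform, almost-everywhere form.

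**Hypothesis (H).** There is a $\delta>0$ such that, for all sufficiently large $N$, every Boolean circuit deciding the satisfiability of 3-CNF formulas with $N$ clauses has at least $2^{\delta N}$ gates.

Our main result is Theorem 3. Under (H), and for every class $\mathcal L$, Univ-SPP($\mathcal L$) is polynomial

- on acyclic digraphs if and only if $\mathcal L$ is tame;
- on general digraphs if and only if $\mathcal L$ is tame and has no negative weights.

The "if" parts need no hypothesis. The criterion does not depend on the sizes of the steps between blocks, and it treats ascents and descents differently. For example, the vectors $\lambda_i=\min\{i,\lceil\log_2l\rceil\}$ have unboundedly many blocks but form a tame class. In contrast, every class with an unbounded number of descents is intractable under (H), however slowly that number grows.

Section 2 reviews earlier work. Section 3 gives the algorithms, including a randomized one for undirected graphs with some negative weights. Section 4 proves the matching lower bounds and then examines a fixed number of blocks more closely. Section 5 summarizes the results and their limits.

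## 2 Universal Objective Functions in Literature

The $k$-sum objective has weights $(1,\dots,1,0)$ and thus one descent. Punnen and Aneja [20] reduce it to one sum problem for each possible value of the $k$-th largest cost. The same linearization appears in Bertsimas and Sim [6] and Ogryczak and Tamir [18], and Puerto et al. [19] give a general treatment. Paths with this objective are studied by Garfinkel et al. [13]. Gorski and Ruzika [14] solve the $k$-max problem by bisection.

Turner [23] treats $(k_1,k_2)$-max, $(k_1,k_2)$-balanced and trimmed-mean objectives, and weights with $p+1$ blocks. For the latter, $p$ edges are guessed and their ranks are enforced by $2p$ equality constraints. For fixed $p$ this amounts to $\mathcal O(m^{p+1}n^{2p})$ time on acyclic digraphs. That paper uses a separate weight vector for each path length. We relate this version to (1) after Theorem 3 and in Theorem 6.

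Univ-SPP is NP-hard in general, since the weights $\lambda_i=-1$ give the longest path problem; see [24] and Schäfer et al. [21]. This argument says nothing about acyclic digraphs or non-negative weights. Approximation algorithms for non-negative, non-increasing weights, and for symmetric norms, are studied by Chakrabarty and Swamy [8] and, for paths, by Chen et al. [9]. We consider only exact solutions.

Our proofs borrow several ideas. Descents are linearized as in [20]. Ascents are handled by letting the optimization assign ranks to edges, as Horn [15] did with positions in a schedule. The undirected algorithm combines color-coding [3] with cancellation in characteristic two, following Björklund et al. [7], Wahlström [25] and Eiben et al. [11]. In the lower bounds, packing equations into the digits of a number is standard (see e.g. [17]). The use of Behrend's construction [4] to compare many values by one sum follows Abboud et al. [1].

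## 3 Resource Constrained Shortest Paths for Arbitrary Weights

We apply $f_\lambda$ to any finite multiset $S$ of non-negative numbers. In particular we apply it to walks, counting edge costs with multiplicity. Put $\Lambda(k):=\lambda_1+\dots+\lambda_k$, and let $\nu_S(\theta)$ be the number of elements of $S$ larger than $\theta$. The $i$-th largest element $S_{(i)}$ exceeds $\theta$ exactly if $i\le\nu_S(\theta)$. Hence

$$f_\lambda(S)=\int_0^\infty\Lambda(\nu_S(\theta))\,d\theta. \tag{3}$$

So elements equal to zero have no effect. If $\lambda\ge0$, deleting elements cannot increase $f_\lambda$. Throughout, $L:=\max\{1,|\lambda_1|,\dots,|\lambda_l|\}$ and $x^+:=\max\{x,0\}$, and logarithms are binary.

Let $D$ be the set of descents, $d:=|D|$, and $\mu_h:=\lambda_h-\lambda_{h+1}>0$ for $h\in D$. Let $k_1<\dots<k_a$ be the ascents, $k_0:=0$ and $R^j:=k_j-k_{j-1}$. The sequence

$$\gamma_i:=\lambda_i-\sum_{h\in D,\ h\ge i}\mu_h$$

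is non-decreasing and changes exactly at the ascents. Denote its values by $\gamma^1<\dots<\gamma^{a+1}=\lambda_l$. For $j\le a$, the value $\gamma^j$ occurs $R^j$ times. The $R^j$ are sums of lengths of disjoint sets of blocks, so

$$A:=\prod_{j=1}^a(R^j+1)\le\Pi(\lambda). \tag{4}$$

A *labelling* gives each $x\in S$ a label $j(x)\in\{1,\dots,a+1\}$. It is *feasible* if each label $j\le a$ is used at most $R^j$ times. For $\tau\in\mathbb R_{\ge0}^D$ define

$$\kappa^\tau:=\sum_{h\in D}\mu_h\,h\,\tau_h,\qquad w^\tau_j(x):=\gamma^jx+\sum_{h\in D}\mu_h(x-\tau_h)^+. \tag{5}$$

**Lemma 1.** *For every $\tau\ge0$ and every feasible labelling of $S$,*

$$f_\lambda(S)\le\kappa^\tau+\sum_{x\in S}w^\tau_{j(x)}(x). \tag{6}$$

*Equality holds for some feasible labelling and some $\tau$ with entries in $S\cup\{0\}$.*

*Proof.* Let $T_h(S)$ be the sum of the $\min\{h,|S|\}$ largest elements. By the definition of $\gamma$,

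$$f_\lambda(S)=f_\gamma(S)+\sum_{h\in D}\mu_hT_h(S).$$

We have $T_h(S)\le h\tau_h+\sum_{x\in S}(x-\tau_h)^+$. Equality holds for $\tau_h=S_{(h)}$, or for $\tau_h=0$ if $h>|S|$.

Under a feasible labelling, the values $\gamma^{j(x)}$ of any $k$ elements sum to at least $\gamma_1+\dots+\gamma_k$. Apply this to the elements larger than $\theta$ and integrate over $\theta$. By (3) we get $\sum_{x\in S}\gamma^{j(x)}x\ge f_\gamma(S)$. Equality holds if $S_{(i)}$ receives the label of $\gamma_i$, and this labelling is feasible. □

Thus a descent requires one guessed threshold and no constraint. An ascent requires one resource constraint and no guess.

**Theorem 1.** *Let $\lambda$ have $\beta$ blocks. After reading $\lambda$, Univ-SPP can be solved*

*(a) on acyclic digraphs with $\mathcal O((m+1)^dA\,\beta m)$ arithmetic operations;*

*(b) on general directed or undirected graphs, if $\lambda\ge0$, with $\mathcal O((m+1)^dA\,(\beta m+n\log n))$ arithmetic operations.*

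*Proof.* Replace each undirected edge by two opposite directed edges. Enumerate the at most $(m+1)^d$ vectors $\tau$ whose entries are edge costs or zero.

For each $\tau$, form a digraph with nodes $(v,r)$, where $v\in V$ and $r\in\prod_{j\le a}\{0,\dots,R^j\}$. The nodes with the same $r$ form a *layer*. An edge $e=(u,v)$ and a label $j$ give an edge from $(u,r)$ to $(v,r')$ with cost $w_j^\tau(c(e))$. Here $r'=r$ if $j=a+1$. Otherwise $r'$ is $r$ with coordinate $j$ increased by one, and the edge exists only if $r'$ is in range. Walks starting at $(s,0)$ correspond to feasibly labelled walks in $G$.

Compute distances from $(s,0)$ layer by layer, in lexicographic order of $r$. In case (a), process each layer in topological order. In case (b), edges inside a layer have non-negative costs, because $\gamma^{a+1}=\lambda_l\ge0$. So Dijkstra's algorithm applies, with initial labels supplied by the earlier layers. This gives the stated running times.

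Let $z$ be the minimum, over $\tau$ and $r$, of $\kappa^\tau$ plus the distance to $(t,r)$. By the equality case of Lemma 1, $z$ is at most the optimum of (1). By (6), the corresponding $(s,t)$-walk $W$ satisfies $f_\lambda(W)\le z$. In case (a), $W$ is a path. In case (b), deleting its cycles gives a path whose value is at most $f_\lambda(W)$ by (3). □

On general digraphs a single negative weight makes the problem NP-hard, as the proof of Theorem 3 will show. Undirected graphs tolerate some negative weights.

**Theorem 2.** *Let $k\ge0$ be such that $\lambda_i+\lambda_{i+1}\ge0$ for all $i>k$, including $i\ge l$. On undirected graphs with costs in $\{0,\dots,C\}$, $C\ge1$, a bounded-error randomized algorithm solves Univ-SPP in time*

$$(m+1)^d\,\bigl(2^kA\,(m+1)\,l\,L\,C\bigr)^{\mathcal O(1)}.$$

*Proof.* Delete loops, and subdivide each edge $e$ into edges of costs $c(e)$ and $0$. Put a chain of $k$ zero-cost edges in front of the source. Objective values do not change, the graph is now simple, and every $(s,t)$-path has at least $k$ edges.

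Sort the edges by non-increasing cost. Enumerate $\tau$ as in Theorem 1, and enumerate the initial segments $H$ of the sorted list. Color each edge $e\in H$ independently and uniformly with a color $\chi(e)\in\{1,\dots,k\}$. If $k=0$, take only $H=\emptyset$.

We work in characteristic two with indeterminates $x_{e,j}$, $u_1,\dots,u_k$, $y_1,\dots,y_a$ and $z^{\pm1}$, subject to $u_i^2=0$ and $y_j^{R^j+1}=0$. Put $y_{a+1}:=1$, and read $u_{\chi(e)}$ as $1$ for $e\notin H$. Define

$$\omega_e:=u_{\chi(e)}\sum_{j=1}^{a+1}x_{e,j}\,y_j\,z^{w_j^\tau(c(e))}. \tag{7}$$

Let $\Omega$ be the matrix with rows $V\setminus\{t\}$ and columns $V\setminus\{s\}$. Its $(v,v')$-entry is $\omega_e$ if $e=\{v,v'\}$ is an edge, $1$ if $v=v'$, and $0$ otherwise.

A term of $\det\Omega$ consists of an $(s,t)$-path and a permutation of the remaining nodes. If the permutation has cycles of length at least three, reverse the one among them that contains the smallest node. This pairs up distinct terms of equal value, and they cancel. Therefore

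$$\det\Omega=\sum_{P\in\mathcal P_{st}}\ \sum_{M}\ \prod_{e\in P}\omega_e\prod_{e\in M}\omega_e^2, \tag{8}$$

where $M$ runs over the matchings that avoid the nodes of $P$.

Squaring is additive in characteristic two. Hence the monomials of (8) divisible by $u_1\cdots u_k$ correspond to the labelled pairs $(P,M)$ with the following properties:

- $P$ has exactly one edge of each color;
- $M\cap H=\emptyset$;
- the labelling is feasible when the edges of $M$ are counted twice.

Different labelled pairs have different monomials in the $x_{e,j}$, so nothing else cancels.

Let $S$ consist of the costs of $P$ and two copies of the costs of $M$. We claim that $f_\lambda(S)\ge f_\lambda(P)$. If no edge of $M$ costs more than $\theta$, then $\nu_S(\theta)=\nu_P(\theta)$. Otherwise all $k$ edges of $P\cap H$ cost more than $\theta$, so $\nu_P(\theta)\ge k$. Moreover, $\nu_S(\theta)-\nu_P(\theta)$ is even and non-negative. By assumption $\Lambda(i+2)\ge\Lambda(i)$ for $i\ge k$, and the claim follows from (3).

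By Lemma 1 and the claim, $\kappa^\tau$ plus the exponent of $z$ in any such monomial is at least the optimum. Now fix an optimal path. For a suitable $H$ it has exactly $k$ edges in $H$, and these receive distinct colors with probability $k!/k^k\ge\exp(-k)$. In that event the optimum is attained for a suitable $\tau$, with $M=\emptyset$.

Substitute for the $x_{e,j}$ random elements of a field of characteristic two with at least $2|V|$ elements. Each coefficient has degree at most $|V|$ in the $x_{e,j}$. So a given non-zero coefficient stays non-zero with probability at least $1/2$ [22].

Berkowitz's algorithm [5] computes a determinant over a commutative ring with polynomially many additions and multiplications. Its intermediate results have polynomially bounded degree in the entries. Since $|w_j^\tau(c(e))|\le5lLC$, each ring operation takes time polynomial in $2^kA|V|lLC$. Repeating the experiment $\mathcal O(\exp(k)\log|E|)$ times gives the optimal value with error probability at most $1/(3|E|+3)$.

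Finally, scan the edges and delete each one whose removal leaves the optimal value unchanged. The remaining edges form an optimal path. □

For example, Theorem 2 with $k=0$ covers the objective $c_{(j)}-c_{(j+1)}+c_{(j+2)}$, with $j$ part of the input.

## 4 The Boundary of Tractability

### 4.1 Reductions for a Prescribed Weight Vector

Our reductions must work for a weight vector that is given to us, with arbitrary signs and step sizes. They produce *necklaces*, that is, series compositions of bundles of internally disjoint paths. A necklace is acyclic and series-parallel. It has the same $(s,t)$-paths whether or not its edges are oriented.

**Definition 2.** A *selection system* for $\lambda$ with bound $U\in\mathbb Z_{\ge1}$ consists of non-empty finite *groups* $X_1,\dots,X_g$ of *options* and disjoint intervals $I\subseteq\{1,\dots,l\}$, called *windows*. Each option $x$ contributes a multiset $S_I(x)$ of integers from $[0,U]$ to each window $I$. We require:

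1. All options of one group contribute the same number of elements to $I$. Over all groups, these numbers sum to $|I|$.
2. At least $g$ ranks of $\{1,\dots,l\}$ outside the windows have non-zero weight.
3. For every *selection* $x=(x_1,\dots,x_g)\in X_1\times\dots\times X_g$,

$$2\sum_If_{\lambda|I}\bigl(S_I(x_1)\uplus\dots\uplus S_I(x_g)\bigr)=\sum_{i=1}^g\sigma_i(x_i)+\pi(x). \tag{9}$$

Here the $\sigma_i(x_i)$ are given integers of absolute value at most $U$, and the *penalty* $\pi(x)$ is a non-negative integer.

We call a function of the form $\sum_i\sigma_i(x_i)$ *separable*. The spare ranks in condition 2 allow us to cancel the separable part.

**Lemma 2.** *From a selection system one can compute, in polynomial time, a necklace and a number $z$ such that the optimum of (1) is at most $z$ if and only if some selection has penalty zero. The necklace has at most $l\max_i|X_i|$ edges and positive integer costs of size $\mathcal O(lgLU)$. All its $(s,t)$-paths have exactly $l$ edges.*

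*Proof.* Choose distinct ranks $\rho_1,\dots,\rho_g$ as in condition 2, and put $Q:=2gL$. Partition $\{1,\dots,l\}$ into the windows and singletons. A part whose first rank is $i$ receives the *offset* $5QU(l+1-i)$.

Group $X_i$ becomes a bundle with one path for each option $x$. For every window $I$ and every $v\in S_I(x)$, this path has an edge whose cost is the offset of $I$ plus $2Qv$. It also has one *correction edge*. The cost of that edge is the offset of $\{\rho_i\}$ plus an integer nearest to $-Q\sigma_i(x)/\lambda_{\rho_i}$. Each remaining singleton becomes a single edge whose cost is its offset. Compose the bundles and these edges in series.

Every cost is within $2QU$ of its offset, and different offsets differ by at least $5QU$. By condition 1, the edges belonging to a part therefore occupy exactly the ranks of that part, on every path. Let $z_0$ be the contribution of the offsets to $f_\lambda$, which is the same for all paths. By (9), the path of a selection $x$ has value

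$$z_0+Q\,\pi(x)+\eta(x),\qquad|\eta(x)|\le gL/2=Q/4,$$

where $\eta(x)$ collects the rounding errors. So $z:=z_0+Q/2$ has the required property. □

Let $F$ be a 3-CNF formula with $N$ clauses. Partition the clauses into $g$ sets of size at most $\lceil N/g\rceil$. The options of group $X_i$ are the assignments to the variables of the $i$-th set that satisfy all its clauses. If a group is empty, $F$ is unsatisfiable and we answer directly. Otherwise $F$ is satisfiable exactly if some selection is *consistent*, meaning that its options agree on all common variables.

**Lemma 3.** *If $d(\lambda)\ge g(g+1)$, then the satisfiability of $F$ reduces to Univ-SPP with weight vector $\lambda$ on a necklace. The reduction takes time polynomial in $N$, $\langle\lambda\rangle$ and $8^{N/g}$. The costs are bounded by a polynomial in $l$, $L$ and $8^{N/g}$.*

*Proof.* Taking every second descent $h$ gives at least $\binom g2+g$ disjoint pairs $\{h,h+1\}$. Each pair contains a rank of non-zero weight. Reserve $g$ pairs for condition 2. Assign one further pair, as a window, to each pair of groups.

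To this window, an option of either group contributes one number: the binary encoding of its values on the variables common to the two groups. If the two selected numbers are $u$ and $v$, twice the value of the window is

$$2\lambda_h\max\{u,v\}+2\lambda_{h+1}\min\{u,v\}=(\lambda_h+\lambda_{h+1})(u+v)+(\lambda_h-\lambda_{h+1})|u-v|. \tag{10}$$

The first term is separable. The second is a non-negative integer that vanishes exactly if $u=v$. So the total penalty is zero exactly for consistent selections. Apply Lemma 2 with $U=2gL\,8^{\lceil N/g\rceil}$. □

A single descent can thus compare arbitrarily many bits. We next show that, where the weights are non-decreasing, a pair of blocks can compare about as many bits as the logarithm of the shorter length.

**Lemma 4.** *Suppose that*

$$\log\Pi(\lambda)\ge13N+2\,(d(\lambda)+1)\log(l+1). \tag{11}$$

*Then the satisfiability of $F$ reduces to Univ-SPP with weight vector $\lambda$ on a necklace. The reduction takes time polynomial in $\langle\lambda\rangle$, and the costs are bounded by a polynomial in $l$ and $L$.*

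*Proof.* Take $g=N$, with one clause per group. For each variable, list the clauses containing it and join consecutive ones by a *link*. There are fewer than $3N$ links. A selection is consistent exactly if the two clauses of each link give its variable the same value.

*Windows.* For an interval $J$ put $h(J):=\sum_B\log(|B\cap J|+1)$, summing over all blocks. Write $\ell:=(d+1)\log(l+1)$. The descents cut $\{1,\dots,l\}$ into $d+1$ *runs* on which $\lambda$ is non-decreasing. Each run has at most one block of weight zero. Since $\log(b+1)\le b$ for integers $b\ge0$, an interval $J$ with $r$ non-zero weights satisfies $h(J)\le r+\ell$.

By (11), there are therefore at least $N$ non-zero weights. Let $J_0$ be the shortest initial interval containing $N$ of them, and reserve it for condition 2. Let $J_1$ be the rest of $\{1,\dots,l\}$. As $\log(b+b'+1)\le\log(b+1)+\log(b'+1)$, we get

$$h(J_1)\ge\log\Pi(\lambda)-h(J_0)\ge12N+\ell. \tag{12}$$

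The windows are the non-empty intersections of the runs with $J_1$. From now on, blocks are also intersected with $J_1$.

*Places for the links.* In each window $I$, sort the blocks by non-increasing length. Pair the first with the second, the third with the fourth, and so on. Write $b$ for the shorter length in a pair. Every block in an odd position after the first is no longer than its predecessor. Hence the sum of $\log(b+1)$ over the pairs in $I$ is at least $(h(I)-\log(l+1))/2$. By (12), the sum over all pairs is at least $6N$.

Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, the sum of $\lfloor\log(b+1)\rfloor$ is at least $3N$. So we can assign to each link a pair and an exponent $i$ with $0\le i<\lfloor\log(b+1)\rfloor$, such that links of the same pair have different exponents. The numbers $2^i$ assigned to a pair sum to at most $b$.

*Contributions.* Let $B_1,\dots,B_r$ be the blocks of a window $I$ in order of rank. Let $\alpha_1<\dots<\alpha_r$ be their weights, and put $v(B_j):=r-j$. A link with pair $(B,B')$ and exponent $i$ contributes as follows.

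- Its first clause contributes $2^i$ copies of $v(B)$ if it sets the variable to $1$, and $2^i$ copies of $v(B')$ otherwise.
- Its second clause does the same with $B$ and $B'$ interchanged.

For each block $B$, all options of $X_1$ also contribute $|B|-\sum2^i\ge0$ copies of $v(B)$. This sum runs over the links assigned to the pair containing $B$, if there is one. Condition 1 now holds.

Suppose the two clauses of a link choose the values $y$ and $y'$. Summing over the links of the pair $(B,B')$, the multiplicities of $v(B)$ and $v(B')$ are

$$|B|+\sum2^i(y-y')\qquad\text{and}\qquad|B'|-\sum2^i(y-y'). \tag{13}$$

A non-empty signed sum of distinct powers of two is never zero. So a selection is consistent exactly if every value $v(B)$ has multiplicity $|B|$ in its window.

*Penalty.* Let $\Lambda_I$ denote the partial sums of $\lambda|I$. Put $K_j:=|B_1|+\dots+|B_j|$, and let $Z_j$ be the number of contributed elements that are at least $v(B_j)$. By (3), the value of the window is $\sum_{j<r}\Lambda_I(Z_j)$.

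The slopes of $\Lambda_I$ are at most $\alpha_j$ to the left of $K_j$ and at least $\alpha_{j+1}$ to the right. Hence the integer

$$\pi_j:=2\Lambda_I(Z_j)-2\Lambda_I(K_j)-(\alpha_j+\alpha_{j+1})(Z_j-K_j) \tag{14}$$

satisfies $\pi_j\ge(\alpha_{j+1}-\alpha_j)|Z_j-K_j|$, and it vanishes exactly if $Z_j=K_j$.

The difference $2\Lambda_I(Z_j)-\pi_j$ is affine in $Z_j$ and therefore separable. So (9) holds with $U=6l^2L$ and with $\pi$ equal to the sum of the $\pi_j$ over all windows. This penalty vanishes exactly for consistent selections, and Lemma 2 applies. □

### 4.2 Classification of the Weight Classes

**Theorem 3.** *Assume (H), and let $\mathcal L$ be any class of weight vectors.*

*(a) On acyclic digraphs, Univ-SPP($\mathcal L$) is solvable in polynomial time if and only if $\mathcal L$ is tame.*

*(b) On general digraphs, it is solvable in polynomial time if and only if $\mathcal L$ is tame and all its vectors are non-negative.*

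*(c) If all vectors of $\mathcal L$ are non-negative, it is solvable in polynomial time on undirected graphs if and only if $\mathcal L$ is tame.*

*The lower bounds also hold for bounded-error randomized algorithms.*

*Proof.* Sufficiency follows from Theorem 1 and (4).

For necessity, recall that a bounded-error algorithm with running time $T$ yields circuits of size polynomial in $T$ and the input length [2]. Suppose that $\mathcal L$ is not tame and that a polynomial algorithm exists on necklaces. There are two cases.

First let $d(\lambda)$ be unbounded on $\mathcal L$. For any constant $g$, fix one $\lambda\in\mathcal L$ with $d(\lambda)\ge g(g+1)$. By Lemma 3 we can decide 3-SAT in time $2^{KN/g}N^{\mathcal O(1)}$, where $K$ does not depend on $g$. For $g>K/\delta$ this contradicts (H).

Otherwise $d(\lambda)$ is bounded, and $\log\Pi(\lambda)/\log\langle\lambda\rangle\to\infty$ along some sequence in $\mathcal L$. For each vector of this sequence, let $N$ be the largest integer satisfying (11). Then $N\to\infty$ and $\langle\lambda\rangle=2^{o(N)}$. Build $\lambda$ into the circuit and apply Lemma 4. This gives circuits of size $2^{o(N)}$ for infinitely many $N$, again contradicting (H).

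So tameness is necessary in all three cases. For (b), it remains to consider a vector $\lambda\in\mathcal L$ with $\lambda_k<0$ for some $k$. Given a digraph with distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [12]. Give all edges cost $0$, put $t:=t_2$, and add:

- an edge $(t_1,s_2)$ of cost $1$;
- an edge $(s_1,t_2)$ of cost $0$;
- a chain of $k-1$ edges of cost $1$ from $s$ to $s_1$ (so $s=s_1$ if $k=1$).

An $(s,t)$-path has value $\Lambda(k)$ if it uses the new edge $(t_1,s_2)$. Otherwise it has the larger value $\Lambda(k-1)$. So the optimum is $\Lambda(k)$ exactly if the two disjoint paths exist. The problem is therefore NP-hard for this single vector, and (H) excludes a polynomial algorithm. □

Part (a) also holds for the problems Univ-SPP($l$) of [23], in which only paths with exactly $l$ edges are feasible and costs may have either sign. For the algorithm, record the number of edges used in the nodes of a layered graph and add a constant to all costs. For the lower bound, all paths in Lemma 2 have exactly $l$ edges.

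For explicit weights with many blocks, the same reductions give ordinary NP-hardness.

**Corollary 1.** *Let $\varepsilon>0$. Suppose that for every large $l$ one can compute, in time polynomial in $l$, a vector of $\mathcal L$ with length $l$ and at least $l^\varepsilon$ blocks. Then Univ-SPP($\mathcal L$) is NP-hard on necklaces.*

*Proof.* Choose $l$, polynomial in $N$, with $l^\varepsilon\ge13N+2N(N+1)\log(l+1)$. If $d(\lambda)\ge N(N+1)$, use Lemma 3 with $g=N$. Otherwise (11) holds, since $\log\Pi(\lambda)$ is at least the number of blocks. □

We now allow negative weights on undirected graphs. Two vectors of the same length have the same *shape* if they agree in the signs of all $\lambda_i$ and of all differences $\lambda_{i+1}-\lambda_i$. A class is *shape-closed* if it contains, with each vector, all vectors of the same shape. Let $k(\lambda)$ be the last rank of negative weight. Put $k(\lambda):=0$ if there is none, and $k(\lambda):=\infty$ if $\lambda_l<0$. By *pseudo-polynomial* we mean polynomial in $m$, $l$, $L$ and the largest cost.

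**Theorem 4.** *Assume (H), and let $\mathcal L$ be shape-closed. On undirected graphs, Univ-SPP($\mathcal L$) has a bounded-error pseudo-polynomial algorithm if and only if $\mathcal L$ is tame and there is a constant $K$ with $k(\lambda)\le K\log(l+1)$ for all $\lambda\in\mathcal L$.*

*Proof.* In each vector, replace the $j$-th smallest positive value by $j$ and the $j$-th largest negative value by $-jl^2$. This *representative* has the same shape, so it belongs to $\mathcal L$. It satisfies $L\le l^3$. In particular, if $\mathcal L$ is tame, then $\Pi(\lambda)$ is polynomially bounded in $l$. Sufficiency now follows from Theorem 2.

If $\mathcal L$ is not tame, neither is the class of its representatives. We apply the proof of Theorem 3 to that class. By the cost bounds in Lemmas 3 and 4, it also excludes pseudo-polynomial algorithms.

For the remaining condition we use the standard linear-size reduction from 3-SAT to the undirected Hamiltonian $(s,t)$-path problem (see [10, Chapter 14]). It produces a connected graph with $n'\le K_0N$ nodes, for a constant $K_0$. We put a chain in front of the source and give every edge cost $1$. A path $P$ then has value $\Lambda(l(P))$.

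If some vector has $\lambda_l<0$, use a chain of $l$ edges. The optimal paths are then the longest ones, and the problem is NP-hard for this vector.

Otherwise, suppose that $k(\lambda)/\log(l+1)$ is unbounded. For a representative with $k=k(\lambda)$ and any $i<k$,

$$\Lambda(k)-\Lambda(i)\le-l^2+(l-1)l<0.$$

Take $N=\lfloor k/K_0\rfloor$ and a chain of $k-n'+1$ edges. All paths have at most $k$ edges, and the optimum is $\Lambda(k)$ exactly if a Hamiltonian path exists. Along a suitable sequence of representatives we have $l=2^{o(N)}$, which contradicts (H). □

### 4.3 Univ-SPP with a Fixed Number of Blocks

Fix integers $\alpha_0,\dots,\alpha_p$ with $\alpha_{j-1}\ne\alpha_j$ for all $j$. Let $\mathcal L_\alpha$ consist of all vectors whose blocks have these weights in this order. We determine the best exponent for each such class to within one.

The Strong Exponential Time Hypothesis (SETH) [16] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in time $\mathcal O(2^{(1-\varepsilon)N})$.

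**Theorem 5.** *Let $p\ge2$ and consider instances with $l\le m$. On acyclic digraphs, Univ-SPP($\mathcal L_\alpha$) is solvable with $\mathcal O(m^{p+1})$ arithmetic operations. Under SETH it cannot be solved in time $\mathcal O(m^{p-\varepsilon})$ for any $\varepsilon>0$, even if the costs are polynomially bounded.*

*Proof.* The upper bound follows from Theorem 1, since $a+d=p$ and $R^j\le m$.

For the lower bound, take a $k$-CNF formula with $N$ variables and $M=N^{\mathcal O(1)}$ clauses. Split the variables evenly into sets $Y_1,\dots,Y_p$. Put $q:=\lceil\sqrt{N/p}\rceil$, and encode the assignments of each $Y_j$ injectively as vectors $y\in\{0,\dots,2^q-1\}^q$. With $B:=M2^q$, define

$$v(y):=1+\sum_{i=1}^qy_iB^i+\|y\|_2^2\,B^{q+1},\qquad W:=M\max_yv(y)\le2^{N/p+o(N)}. \tag{15}$$

For $0\le r,r'\le M$ we have

$$v(y^1)+\dots+v(y^r)=r'\,v(y)\quad\Longrightarrow\quad y^1=\dots=y^r=y. \tag{16}$$

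Indeed, no carries occur in the lowest $q+1$ digits in base $B$. So $r=r'$, $\sum_iy^i=ry$ and $\sum_i\|y^i\|_2^2=r\|y\|_2^2$. Together these give $\sum_i\|y^i-y\|_2^2=0$.

Each clause has a group. Its options are the pairs $(j,y)$ where $y$ is an assignment of $Y_j$ that satisfies the clause. We say that such an option *reads* $y$ in $Y_j$. The formula is satisfiable exactly if there is a selection in which, for every $j$, all reads in $Y_j$ agree. We test this by a window $I_j$ for each $j=1,\dots,p$.

*Case $\alpha_{j-1}>\alpha_j$.* The window has $M$ ranks of weight $\alpha_{j-1}$ followed by $M$ ranks of weight $\alpha_j$. An option reading $y$ in $Y_j$ contributes $\{v(y),v(y)\}$. Every other clause option contributes $\{0,W\}$. For the resulting multiset $S$, twice the value of the window is

$$(\alpha_{j-1}+\alpha_j)\sum_{x\in S}x+(\alpha_{j-1}-\alpha_j)\min_{0\le\theta\le W}\sum_{x\in S}|x-\theta|. \tag{17}$$

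This holds because the minimum equals the sum of the upper half of $S$ minus the sum of the lower half. Each pair $\{0,W\}$ adds $W$ to the last sum, whatever $\theta$ is. So (17) is a separable term plus the integer penalty

$$2(\alpha_{j-1}-\alpha_j)\min_\theta\sum_{\text{reads }y}|v(y)-\theta|.$$

It vanishes exactly if all reads in $Y_j$ agree.

*Case $\alpha_{j-1}<\alpha_j$.* Add a group whose options are the numbers $u=r'v(y)$ with $0\le r'\le M$. The window has $W$ ranks of weight $\alpha_{j-1}$ followed by $MW$ ranks of weight $\alpha_j$. The new group and each clause group contribute $W$ numbers from $\{0,1\}$. The number of ones is $v(y)$ for an option reading $y$ in $Y_j$, zero for every other clause option, and $W-u$ for the option $u$. If there are $Z$ ones in total, twice the value of the window is

$$(\alpha_{j-1}+\alpha_j)Z+(\alpha_{j-1}-\alpha_j)W+(\alpha_j-\alpha_{j-1})|Z-W|. \tag{18}$$

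The last term is the penalty. By (16), some $u$ makes it zero exactly if all reads in $Y_j$ agree.

Concatenate $I_1,\dots,I_p$, and insert one further rank for each group. If $\alpha_0\ne0$, give these ranks weight $\alpha_0$ and put them before $I_1$. Otherwise give them weight $\alpha_1\ne0$ and put them after $I_1$. We obtain a selection system for a vector in $\mathcal L_\alpha$.

The necklace of Lemma 2 would be too large here. We replace each bundle by a smaller acyclic digraph whose paths have the same cost multisets. Within a clause group, the options $(j,y)$ with the same $j$ share one chain carrying their edges for all windows other than $I_j$. This chain is followed by one of two gadgets.

- In the first case, each option has its own path of three edges: two for $I_j$ and the correction edge.
- In the second case, take directed paths $a_0,\dots,a_W$ and $b_0,\dots,b_W$, whose edges represent ones and zeros respectively. The gadget is entered at $a_0$ and left at $b_W$. An option with $h$ ones places its correction edge from $a_h$ to $b_h$.

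The additional groups use the second gadget as well.

The graph has at most $2^{N/p+o(N)}$ edges and is constructed within the same time bound. Its costs are polynomial in its size. For $0<\varepsilon\le1$, an $\mathcal O(m^{p-\varepsilon})$ algorithm would thus decide $k$-SAT in time $2^{(1-\varepsilon/p)N+o(N)}$ for every $k$. This contradicts SETH. □

Several objectives of [23] count ranks from both ends of the sorted cost list. To model them, fix also an index $r\in\{0,\dots,p\}$. The input gives lengths $b_j\ge1$ for the blocks $j\ne r$, and block $r$ takes all remaining edges of the path. As in [23], every $(s,t)$-path is assumed to have at least $\sum_{j\ne r}b_j$ edges.

**Theorem 6.** *On general directed or undirected graphs with non-negative costs, this problem is solvable with $\mathcal O(m^p(m+n\log n))$ arithmetic operations if*

$$\alpha_j\ge0\ \text{ for all }j\le r\qquad\text{and}\qquad\alpha_j\le\alpha_r\ \text{ for all }j>r. \tag{19}$$

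*Otherwise it is NP-hard, even with costs in $\{0,1\}$.*

*Proof.* Let $\lambda$ consist of the blocks $0,\dots,r-1$ followed by the entry $\alpha_r$. Let $\lambda'$ consist of $b_j$ copies of $\alpha_r-\alpha_j$ for $j=p,\dots,r+1$, followed by $0$. Put $C:=\max_ec(e)$ and $\bar c:=C-c$. Write $c[P]$ and $\bar c[P]$ for the cost multisets of $P$. The objective value of $P$ is

$$f_\lambda(c[P])+f_{\lambda'}(\bar c[P])-C\sum_i\lambda'_i. \tag{20}$$

Condition (19) says that $\lambda\ge0$ and $\lambda'\ge0$. In that case apply Lemma 1 to both summands, giving each edge a pair of labels. The proof of Theorem 1(b) carries over: edges inside a layer have non-negative costs, and deleting cycles increases neither summand. The two vectors have $p$ ascents and descents in total, which gives the running time.

For hardness, take a Hamiltonian $(s,t)$-path instance with $n'$ nodes and let all $b_j=n'$.

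If $\alpha_j<0$ for some $j\le r$, give all edges cost $1$. In front of the source, put a chain with $jn'$ edges of cost $1$ and $pn'$ edges of cost $0$.

If $\alpha_j>\alpha_r$ for some $j>r$, give all edges cost $0$. Use a chain with $(p-j)n'$ edges of cost $0$ and $pn'$ edges of cost $1$.

By (20), each further edge of the original graph changes the objective by $\alpha_j<0$ in the first case and by $\alpha_r-\alpha_j<0$ in the second. So the optimal paths are the longest ones. □

The $(k_1,k_2)$-trimmed-mean objective has $\alpha=(0,1,0)$ and $r=1$. The proof gives time $\mathcal O(k_1m(m+n\log n))$ on general digraphs, compared with $\mathcal O(n^4m^2+n^3m^3)$ in [23]. The anti-trimmed-mean objective has $\alpha=(1,0,1)$. It violates (19) and is NP-hard on general graphs when $k_1$ and $k_2$ are part of the input.

## 5 Conclusion

Under (H), tameness is the exact boundary of polynomial solvability for Univ-SPP on acyclic digraphs. For non-negative weights it is also the boundary on general directed and undirected graphs. On general digraphs, any negative weight in (1) causes NP-hardness. One algorithm covers all the tractable cases of Theorem 3, with a threshold for each descent and a resource for each ascent. For a fixed number $p+1\ge3$ of blocks on acyclic digraphs, SETH shows that its exponent is optimal to within one.

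Three questions remain open.

1. For signed weights on undirected graphs, our classification covers only shape-closed classes and randomized pseudo-polynomial time. Theorem 2 shows that the magnitudes of the weights matter for other classes.
2. On graphs with cycles, we have treated weights that depend on the path length only in the form of Theorem 6.
3. The exact exponent in Theorem 5 lies between $p$ and $p+1$ under SETH, and we have not determined it.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for subset sum and bicriteria path. *ACM Transactions on Algorithms*, 18(1), 2022.

[2] L. Adleman. Two theorems on random polynomial time. In *Proc. FOCS*, 1978.

[3] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12):331–332, 1946.

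[5] S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters*, 18(3):147–150, 1984.

[6] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[7] A. Björklund, T. Husfeldt, and N. Taslaman. Shortest cycle through specified elements. In *Proc. SODA*, 2012.

[8] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *Proc. STOC*, 2019.

[9] K. Chen, J. Li, Y. Rabani, and Y. Zhang. New results on a general class of minimum norm optimization problems. arXiv:2504.13489, 2025.

[10] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized algorithms.* Springer, 2015.

[11] E. Eiben, T. Koana, and M. Wahlström. Determinantal sieving. In *Proc. SODA*, 2024.

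[12] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2):111–121, 1980.

[13] R. Garfinkel, E. Fernández, and T. J. Lowe. The k-centrum shortest path problem. *Top*, 14(2):279–292, 2006.

[14] J. Gorski and S. Ruzika. On k-max-optimization. *Operations Research Letters*, 37(1):23–26, 2009.

[15] W. A. Horn. Minimizing average flow time with parallel machines. *Operations Research*, 21(3):846–847, 1973.

[16] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

[17] D. Knop, M. Pilipczuk, and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. *ACM Transactions on Computation Theory*, 12(3), 2020.

[18] W. Ogryczak and A. Tamir. Minimizing the sum of the k largest functions in linear time. *Information Processing Letters*, 85(3):117–122, 2003.

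[19] J. Puerto, A. M. Rodríguez-Chía, and A. Tamir. Revisiting k-sum optimization. *Mathematical Programming*, 165(2):579–604, 2017.

[20] A. P. Punnen and Y. P. Aneja. On k-sum optimization. *Operations Research Letters*, 18(5):233–236, 1996.

[21] L. E. Schäfer, A. Maier, and S. Ruzika. On the universal near shortest simple paths problem. arXiv:1906.05101, 2019.

[22] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4):701–717, 1980.

[23] L. Turner. Variants of the shortest path problem. *Algorithmic Operations Research*, 6(2):91–104, 2011.

[24] L. Turner and H. W. Hamacher. Universal shortest paths. Report in Wirtschaftsmathematik 128, University of Kaiserslautern, 2010.

[25] M. Wahlström. Abusing the Tutte matrix: An algebraic instance compression for the K-set-cycle problem. In *Proc. STACS*, 2013.
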